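# Certifying Epistemic Uncertainty Without Covering the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic uncertainty of a language model is bounded from below by the mutual information among $n$ iteratively prompted responses. Abbasi Yadkori et al. (2024) certify this information from $k$ sampled tuples and their probabilities. Up to a factor $n$ and logarithms, their error is $\mathbb E U_k+k^{-1/2}$, where $U_k$ is the missing mass of the joint distribution. We replace this error by $\sqrt{U_k/k}$ plus a term governed only by the marginals, with a certificate that is valid on every countable alphabet. For $d$ possible responses, the number of samples needed falls from order $d^n$ to a polynomial in $n$ that is sublinear in $d$. Over a wide range of parameters, we also prove that the best possible error on distributions with $\mathbb EU_k\le u$ is
$$
n\left(\ln\frac du\,\sqrt{\frac uk}+\frac{d}{k\ln d}\right)
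$$
up to universal constants.

## 1 Introduction

> "From a drop of water," said the writer, "a logician could infer the possibility of an Atlantic or a Niagara without having seen or heard of one or the other."
>
> *A Study in Scarlet* by A. Conan Doyle

Any judgement about a large language model (LLM) rests on a few of the many responses it might have given. Abbasi Yadkori et al. (2024) proposed to judge its reliability by showing it its own earlier answers and asking again. The ground truth would ignore those answers, so dependence among the responses is evidence of *epistemic* uncertainty.

Their Theorem 4.5 bounds this uncertainty from below by the mutual information $I(\mu)$ of the joint law $\mu$ of $n$ responses. Their Theorem 4.6 makes the bound computable. It states that, for $d$ possible responses and $k$ sampled tuples, with probability at least $1-\delta$,
$$
I(\mu)\ge(1-\varepsilon_k)\widehat I_k(\gamma_1,\gamma_2)-\frac1k-\big(1+n\ln(1+kd)\big)\varepsilon_k,
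\qquad
\varepsilon_k=\mathbb EU_k+\sqrt{\frac{\ln(1/\delta)}k}. \tag{1}
$$
Here $U_k$ is the total probability of the unsampled tuples and $\widehat I_k(\gamma_1,\gamma_2)$ is a stabilized plug-in estimate. A second form of their theorem reduces the factor multiplying $\varepsilon_k$, but keeps $\varepsilon_k$.

Bound (1) is informative only when the sample covers most of the joint distribution. For example, let $d$ be even and let $\mu$ be uniform on the tuples in $\{0,\dots,d-1\}^n$ with even sum. Then $I(\mu)=\ln2$, but the error term in (1) exceeds $\ln 2$ for all $k\le d^n/4$. Even when coverage is excellent, the error does not fall below $k^{-1/2}$.

**Contributions.** We remove both limitations. The observed tuples contribute known amounts, so sampling is needed only for the rest. On that part the joint entropy is an ordinary expectation, and only the $n$ marginal entropies are hard to estimate. This leads to the following results.

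*(i)* On the data used in (1), we give a stronger bound that has no failure probability and whose penalty does not depend on $n$ or $d$ (Proposition 3.1).

*(ii)* Our main certificate has a sampling error of order $n\ln k\sqrt{U_k/k}$ and a bias governed by the marginals. It makes no assumption on the support or tails of $\mu$ (Theorem 3.2).

*(iii)* We determine the minimax error jointly in $n$, $d$, $k$ and the missing mass, up to universal constants, in the range stated in Theorem 3.3.

*(iv)* We extend the certificate from $I(\mu)$ to the largest lower bound on epistemic uncertainty that is valid for every ground truth (Corollary 4.1).

**Notation.** We write $h(u)=-u\ln u-(1-u)\ln(1-u)$, $\ln_+=\max(\ln,0)$ and $[D]=\{1,\dots,D\}$. Euler's constant is $\gamma$, and $\mathrm{Poi}(z)$ is a Poisson variable with mean $z$. The letters $c,C$ denote positive universal constants that may change between occurrences.

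## 2 Preliminaries

**Information-theoretic notions.** Let $\mathcal X$ be countable, let $n\ge2$, and let $\mu$ be a distribution on $\mathcal X^n$ with marginals $\mu_1,\dots,\mu_n$. Put $\mu^\otimes=\mu_1\otimes\dots\otimes\mu_n$. The mutual information, also called total correlation, is $I(\mu)=D_{\rm KL}(\mu,\mu^\otimes)$. It equals $\sum_iH(\mu_i)-H(\mu)$ when the entropies are finite. For any distributions $p_1,\dots,p_n$ on $\mathcal X$,
$$
D_{\rm KL}(\mu,p_1\otimes\dots\otimes p_n)=I(\mu)+\sum_iD_{\rm KL}(\mu_i,p_i). \tag{2}
$$

**Prompting and epistemic uncertainty.** For a fixed query, let $\widetilde Q$ be the law of $n$ responses of the LLM, each generated with the previous ones in the prompt. Under Assumption 4.1 of Abbasi Yadkori et al. (2024), the corresponding ground-truth law is $\widetilde P=P^{\otimes n}$ for an unknown $P$. Epistemic uncertainty is measured by $D_{\rm KL}(\widetilde Q,\widetilde P)$, which is at least $I(\widetilde Q)$ by (2). We work with a general $\mu$, having $\mu=\widetilde Q$ in mind.

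**Access to the model.** As in (1), we observe independent tuples $X\sim\mu$ together with their probabilities $\mu(X)$. Let $S$ be the set of distinct tuples among the first $k$. The missing mass $U=U_k=1-\mu(S)$ is then known exactly, and so is $\widehat\mu=\mu(\cdot\mid S)$. The estimate in (1) is
$$
\widehat I_k(\gamma_1,\gamma_2)=\sum_{x\in S}\widehat\mu(x)\ln\frac{\widehat\mu(x)+\gamma_1}{\widehat\mu^\otimes(x)+\gamma_2},
\qquad \gamma_1=\frac1{kd^n},\quad \gamma_2\ge\gamma_1+nU.
$$

## 3 Certifying the mutual information

The proofs for this section are in Appendices B to D.

### 3.1 A lower bound that holds for every sample

**Proposition 3.1.** *For every $\mu$ and every sample,*
$$
I(\mu)\ge(1-U)\,I(\widehat\mu)-h(U). \tag{3}
$$
*The penalty $h(U)$ cannot be replaced by a smaller function of $U$. If $|\mathcal X|=d$, the two sides of (3) differ by at most $nU\ln(ed/U)$.*

This already improves on (1). Let $\delta\le1/e$ and $\varepsilon_k\le1$, and consider the event $U\le\varepsilon_k$ on which (1) is proved. There $h(U)\le\varepsilon_k(1+\ln k)$. Also $\widehat I_k(\gamma_1,\gamma_2)\le I(\widehat\mu)+|S|\gamma_1\le I(\widehat\mu)+1/k$. Hence the right side of (3) is at least that of (1).

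The error of (3) is still at least linear in $U$ in the worst case. To do better we must estimate the unseen part of $\mu$.

### 3.2 A computable lower bound beyond the missing mass

Fix $k\ge3$ and an integer $1\le\ell\le\ln k$. Let $L_\ell(z)=\sum_{s=0}^\ell\binom\ell s(-z)^s/s!$ be the Laguerre polynomial, and put
$$
A(z)=\int_0^\infty\frac{e^{-v}}{z+v}\left(1-\frac{L_\ell(z)^2}{L_\ell(-v)^2}\right)dv=\sum_{j\ge0}a_j\frac{z^j}{j!}.
$$
The bracket vanishes at $z=-v$, so $A$ is a polynomial and $a_j=0$ for $j\ge2\ell$. For integers $j\ge0$ define
$$
g(j)=\ln k+\gamma-\frac1k-\sum_{r=1}^{\min(j,k^2)}\frac1r,\qquad
\varphi(j)=j\,g(j-1),\qquad \chi(j)=j\,a_{j-1},
$$
with $\varphi(0)=\chi(0)=0$. The function $\varphi$ gives a basic entropy estimate. The function $\chi$ reduces its bias while keeping the bias nonpositive.

We include exactly known probability mass by averaging over an artificial count: for $\nu\ge0$, write $f_\nu(j)=\mathbb Ef(j+\mathrm{Poi}(\nu))$. Finally, let $\psi(x)=\ln\max\{\mu(x),k^{-5n}\}$.

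> **Algorithm 1: MI certificate.**
>
> **Input:** sample size $k\ge3$, confidence parameter $\delta\in(0,1)$, and degree $\ell$, which may be chosen after Step 1.
>
> 1. Draw $k$ tuples. Compute $S$, $U$ and $\nu_{iy}=k\,\mu\{x\in S:x_i=y\}$.
> 2. Draw $\mathrm{Poi}(k)$ further tuples. Let $\xi_1,\dots,\xi_T$ be those outside $S$, including repetitions. Let $N_{iy}$ count those whose $i$th coordinate is $y$, and let $K=\#\{(i,y):N_{iy}\ge1\}$.
> 3. With $t=\ln(6/\delta)$, return
> $$
> \widehat I=\sum_{x\in S}\mu(x)\psi(x)+\frac1k\sum_{j=1}^T\psi(\xi_j)+\frac1k\sum_{i,y}(\varphi+\chi)_{\nu_{iy}}(N_{iy}),
> $$
> $$
> \Delta=32\,n\ln k\left(\sqrt{\frac{Ut}k}+\frac tk\right)+\frac K{k\ell}+\frac{5n\ell\,81^\ell\,t}k .
> $$

The algorithm uses $2k$ samples on average, and only observed responses contribute to its sums. To describe its bias, define for a distribution $p$ and $s>0$
$$
b_s(p)=\sum_yp(y)\ln\left(1+\frac1{s\,p(y)}\right).
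$$

**Theorem 3.2.** *Let $\mathcal X$ be countable and let $\mu$ be any distribution on $\mathcal X^n$. Conditionally on Step 1, with probability at least $1-\delta$,*
$$
\widehat I-\Delta\ \le\ I(\mu)\ \le\ \widehat I+\Delta+\sum_{i=1}^nb_{k\ell}(\mu_i). \tag{4}
$$
*The conditional mean of $K/(k\ell)$ is at most $2\sum_ib_{k\ell}(\mu_i)$. If each marginal has at most $d$ atoms, then $K/(k\ell)$ and $\sum_ib_{k\ell}(\mu_i)$ are both at most $nd/(k\ell)$.*

The left side of (4) is computed from the data, and the right side shows how little it loses. Since (3) never fails, we may always report the larger of the two lower bounds. We illustrate the theorem for fixed $\delta$, using $\ell\,81^\ell\le e^{5\ell}$.

**Finitely many responses.** Suppose that $|\mathcal X|=d$ and $k\ge d/\ln d$. With $\ell=\max\{1,\lfloor(\ln d)/10\rfloor\}$, the interval (4) has length at most
$$
Cn\left(\ln k\,\sqrt{\frac{U}{k}}+\frac{\ln k}k+\frac d{k\ln d}\right). \tag{5}
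$$
This can be small even when $U$ is close to $1$, as in the example of the introduction. An incorrect guess for $d$ affects the accuracy but never the validity of (4).

**Zipf distributions.** Suppose that the $j$th largest atom of $\mu$ is at most $j^{-\alpha}$, for a fixed $\alpha>1$. Since $\mu_i(x_i)\ge\mu(x)$ and $p\ln(1+1/(sp))$ increases with $p$,
$$
b_s(\mu_i)\le b_s(\mu)\le\int_0^\infty v^{-\alpha}\ln(1+v^\alpha/s)\,dv=O\big(s^{-(\alpha-1)/\alpha}\big).
$$
Also $\mathbb EU\le\sum_x\min\{\mu(x),1/k\}\le2b_k(\mu)$. With $\ell=\lfloor(\ln k)/(10\alpha)\rfloor$ and $k\to\infty$, the expected length of (4) is therefore $O\big(n(k\ln k)^{-(\alpha-1)/\alpha}\big)$. For $\alpha>2$ this is polynomially smaller than the $k^{-1/2}$ term in (1).

### 3.3 The optimal rate

Let $|\mathcal X|=d$ and $u\in(0,1]$. Consider possibly randomized procedures that receive $3k$ samples with their probabilities and output a number $\underline I$. Let $R(n,d,k,u)$ be the infimum of all $\epsilon$ for which some procedure satisfies
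$$
\mathbb P\big(I(\mu)-\epsilon\le\underline I\le I(\mu)\big)\ge0.9
\qquad\text{for every $\mu$ on $\mathcal X^n$ with }\mathbb EU_k\le u .
$$

**Theorem 3.3.** *There are universal constants $c,C,d_0>0$ with the following property. Let $n\ge2$, $d\ge d_0$ and $ku\ge d/\ln d$, and put*
$$
r=n\left(\ln\frac du\,\sqrt{\frac uk}+\frac d{k\ln d}\right).
$$
*Then*
$$
c\,\frac{nd}{k\ln d}\le R(n,d,k,u)\le Cr .
$$
*Moreover, $R(n,d,k,u)\ge cr$ if $n\ge3$ and $ku\le d^{2n/3}$, or if $n=2$ and $k\le d^2/\ln^4d$.*

Taking $u=1$ shows that accuracy $\epsilon\le1$ is attainable for every $\mu$ with
$$
O\left(\frac{nd}{\epsilon\ln d}+\frac{n^2\ln^2d}{\epsilon^2}\right)
$$
samples. Some upper restriction on $ku$ is natural for the lower bound, since every $\mu$ has $k\,\mathbb EU_k\le d^n/e$.

The upper bound is attained by $\widehat I$ with a deterministic correction in place of $\Delta$. By (5), the certificate $\widehat I-\Delta$ itself attains the rate $r$ whenever $k$ is bounded by a fixed power of $d$. In that range, validity on all alphabets costs only a constant factor.

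The condition $ku\ge d/\ln d$ marks the point where the missing mass can be beaten. If $C\le ku<d/\ln d$, apply the theorem on a smaller alphabet of size $d'$, with $d'/\ln d'$ just below $ku$. This gives $R\ge cnu$. Proposition 3.1 and Markov's inequality give $R\le Cnu\ln(ed/u)$. So in this regime (3) is already optimal up to a logarithm.

## 4 Score-based hallucination tests

The ground truth $P^{\otimes n}$ has identical marginals, which the mutual information does not exploit. Define
$$
\bar\mu=\frac1n\sum_i\mu_i,\qquad
J(\mu)=D_{\rm KL}(\mu,\bar\mu^{\otimes n})=I(\mu)+\sum_iD_{\rm KL}(\mu_i,\bar\mu).
$$
A model that always gives one fixed answer and then switches to another has $I=0$ and $J=2\ln2$.

To estimate $J$, change Algorithm 1 in two places. Replace each $\nu_{iy}$ by $n^{-1}\sum_{i'}\nu_{i'y}$. Choose one coordinate of each $\xi_j$ uniformly and independently, and for every $i$ let $N_{iy}$ count the chosen entries equal to $y$. Call the outputs $\widehat J$ and $\Delta$.

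**Corollary 4.1.** *We have $J(\mu)=\min_PD_{\rm KL}(\mu,P^{\otimes n})$. With probability at least $1-\delta$,*
$$
\widehat J-\Delta\le J(\mu)\le\widehat J+\Delta+n\,b_{k\ell}(\bar\mu).
$$

Consider the policy that abstains when $\widehat J-\Delta>\lambda$. On any query whose epistemic uncertainty is at most $\lambda$, it abstains with probability at most $\delta$. No function of $\widetilde Q$ larger than $J(\widetilde Q)$ bounds the uncertainty from below for every ground truth.

## 5 Conclusions

Epistemic uncertainty can be certified long before the sampled tuples cover the joint distribution. Once $ku\ge d/\ln d$, the missing mass enters through $\sqrt{u/k}$, up to a logarithm, and the remaining error comes from the marginals.

We have not determined the exact rate outside the range of Theorem 3.3. The constants are not optimized, and we report no experiments. Like (1), our results need the exact probability of each sampled tuple, so applying them to semantic classes requires the probabilities of those classes.

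## A Related work

### A.1 Missing mass and LLM uncertainty

The closest work is that of Abbasi Yadkori et al. (2024), from which we take the prompting scheme, the uncertainty metric and the access model. McCabe and Huang (2026) and Pan et al. (2026) use the missing mass to improve entropy scores for a single response. Those scores do not measure dependence between responses.

### A.2 Samples with known probabilities

Onak and Sun (2018) formalized this access model. When probabilities are available, entropy can be estimated by averaging log-probabilities (see Canonne and Rubinfeld, 2014). Summing some atoms exactly and sampling the rest is a known variance reduction. For linear functionals, Liu et al. (2019) show that it multiplies the variance by at most the remaining mass. We use that idea for a nonlinear functional whose marginal probabilities are not revealed.

### A.3 Entropy estimation on large alphabets

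The $d/\ln d$ threshold is due to Valiant and Valiant (2011), whose lower bound we use. The minimax rates were obtained through polynomial approximation by Jiao et al. (2015) and Wu and Yang (2016). The latter also note that a shifted approximant has one-sided bias. Hao and Orlitsky (2020) obtain a logarithmic gain in effective sample size for each distribution.

Our $\varphi$ is a truncated digamma estimator (see Grassberger, 2003). Fixing the sign of a remainder with a squared orthogonal polynomial is a classical device from Gaussian quadrature.

For $u=1$ and known $d$, the upper bound in Theorem 3.3 can also be assembled from these entropy estimators and an average of log-probabilities. Our contributions are the sharp dependence on the missing mass, a confidence bound valid on arbitrary alphabets, and lower bounds that hold even though probabilities are revealed.

### A.4 Mutual information under other forms of access

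From samples alone, consistent estimation requires order $d^2/\ln d$ observations already for $n=2$ (Jiao et al., 2015), and distribution-free lower bounds cannot exceed $2\ln k+5$ with high probability (McAllester and Stratos, 2020). Contrastive bounds with known conditionals (Poole et al., 2019) and multilevel estimators (Goda et al., 2018) evaluate the model on recombined samples. This is stronger access than ours, and Theorem 3.3 does not cover it.

## B Omitted proofs

*Proof of Proposition 3.1.* The case $U=0$ is trivial. Otherwise let $\rho=\mu(\cdot\mid S^c)$. Splitting the sum that defines $I(\mu)$ over $S$ and $S^c$ gives
$$
I(\mu)=(1-U)D_{\rm KL}(\widehat\mu,\mu^\otimes)+U\,D_{\rm KL}(\rho,\mu^\otimes)-h(U).
$$
The first divergence is at least $I(\widehat\mu)$ by (2), and the second is nonnegative. This proves (3).

For sharpness, let $S$ be the diagonal of $[q]^2$. Spread mass $1-U$ uniformly on $S$ and mass $U$ uniformly off $S$. The two sides of (3) differ by $U\ln\frac q{q-1}$, which tends to $0$ as $q\to\infty$.

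If $|\mathcal X|=d$, then
$$
H(\mu_i)\le(1-U)H(\widehat\mu_i)+U\ln d+h(U),\qquad H(\mu)\ge(1-U)H(\widehat\mu)+h(U).
$$
So the gap in (3) is at most $n(U\ln d+h(U))\le nU\ln(ed/U)$. ∎

*Proof of Corollary 4.1.* The first claim follows from (2) and the identity
$$
\sum_iD_{\rm KL}(\mu_i,P)=\sum_iD_{\rm KL}(\mu_i,\bar\mu)+nD_{\rm KL}(\bar\mu,P).
$$
For the second, regard the chosen coordinate as part of $\xi_j$. For each $i$, the counts $N_{iy}$ are again independent Poisson variables, now with $\nu_{iy}+\mathbb EN_{iy}=k\bar\mu(y)$. For bounded $f$ and $X\sim\mu$ we have $n\sum_y\bar\mu(y)f(y)=\mathbb E\sum_if(X_i)$.

The proof in Appendix C.3 uses no independence between different $i$. It therefore applies with every $\mu_i$ replaced by $\bar\mu$ and with $\iota=\ln(\mu/\bar\mu^{\otimes n})$. ∎

## C Estimating mutual information beyond the missing mass

### C.1 A one-sided estimate of the logarithm

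For $0<z\le k$ and $\Pi\sim\mathrm{Poi}(z)$, put $G(z)=\mathbb E[g(\Pi)+a_\Pi]$. The identity $\mathbb E[\Pi f(\Pi-1)]=z\,\mathbb Ef(\Pi)$ gives
$$
\mathbb E(\varphi+\chi)(\Pi)=zG(z). \tag{6}
$$

**Lemma C.1.** *For $0<z\le k$ and integers $j\ge0$:*

*(a)* $\ \ln\dfrac kz-\ln\Big(1+\dfrac1{\ell z}\Big)-\dfrac1k\le G(z)\le\ln\dfrac kz$.

*(b)* $\ G(z)\le4\ln k$.

*(c)* $\ |\chi(j)|\le9^\ell$.

*(d)* $\ |\varphi(j+1)-\varphi(j)|\le\min\Big\{3\ln k,\ 2+\Big|\ln\dfrac k{j+1}\Big|\Big\}$.

*Proof.* Write $L=L_\ell$. We use the bound $|L_j(z)|\le e^{z/2}$ for $z\ge0$ (Szegő, 1975, (7.21.3)). The explicit coefficients give $L'=-\sum_{j<\ell}L_j$, and $L(-v)\ge1+\ell v$ for $v\ge0$.

(a) Let $E_1(z)=e^{-z}\int_0^\infty e^{-v}(z+v)^{-1}dv$ be the exponential integral. From $\sum_{r\le j}1/r=\int_0^1(1-(1-s)^j)\,ds/s$ we get
$$
\mathbb E\sum_{r=1}^\Pi\frac1r=\int_0^1\frac{1-e^{-zs}}s\,ds=\ln z+\gamma+E_1(z).
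$$
Stopping the sum at $k^2$ lowers its mean by at most $\mathbb E\Pi/k^2\le1/k$. Hence
$$
\ln\frac kz-E_1(z)-\frac1k\le\mathbb Eg(\Pi)\le\ln\frac kz-E_1(z).
$$
Next, $\mathbb Ea_\Pi=e^{-z}A(z)$, so
$$
E_1(z)-\mathbb Ea_\Pi=e^{-z}L(z)^2\int_0^\infty\frac{e^{-v}\,dv}{(z+v)L(-v)^2}.
$$
This is nonnegative. Substituting $s=\ell v$ and then $w=s/(1+s)\le s$, it is at most
$$
\int_0^\infty\frac{ds}{(\ell z+s)(1+s)^2}\le\int_0^1\frac{dw}{\ell z+w}=\ln\Big(1+\frac1{\ell z}\Big).
$$
These bounds together give (a).

(b) We have $|L'|\le\ell L(-v)$ on $[-v,0]$ and $|L'|\le\ell e^{z/2}$ on $[0,z]$. Since $1-s^2\le2(1-s)$ for all real $s$,
$$
1-\frac{L(z)^2}{L(-v)^2}\le2\,\frac{L(-v)-L(z)}{L(-v)}\le2\ell e^{z/2}(z+v).
$$
Thus $e^{-z}A(z)\le2\ell$, and $G(z)\le\ln k+1+2\ell\le4\ln k$.

(c) Write $L(z)^2=\sum_r\beta_r(-z)^r$. Then
$$
0\le r!\,\beta_r=\sum_s\binom rs\binom\ell s\binom\ell{r-s}\le2^r\binom{2\ell}r .
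$$
Using $(v^r-(-z)^r)/(v+z)=\sum_{j<r}v^{r-1-j}(-z)^j$, we find
$$
a_j=(-1)^jj!\sum_{r>j}\beta_r\int_0^\infty\frac{e^{-v}v^{r-1-j}}{L(-v)^2}\,dv .
$$
Since $L(-v)\ge1$,
$$
|\chi(j+1)|\le\sum_{r>j}\beta_r\,(j+1)!\,(r-1-j)!\le\sum_rr!\,\beta_r\le9^\ell .
$$

(d) The increment equals $g(j)-\mathbb I\{1\le j\le k^2\}$. We have $|g(j)|\le\ln k+1$, which gives the first bound. With $j'=\min(j,k^2)$, the number $g(j)$ is within $1$ of $\ln(k/(j'+1))$, whose absolute value is at most $|\ln(k/(j+1))|$. This gives the second bound. ∎

### C.2 Concentration

**Lemma C.2.** *Let $T\sim\mathrm{Poi}(m)$ be independent of the i.i.d. points $\xi_1,\xi_2,\dots$. Let $F$ be a function of the multiset $\{\xi_1,\dots,\xi_T\}$ that changes by at most $\Lambda$ when a point is added. For $t\ge1$, with probability at least $1-4e^{-t}$,*
$$
|F-\mathbb EF|\le4\Lambda(\sqrt{mt}+t).
$$

*Proof.* Bernstein's inequality gives $|T-m|\le\sqrt{2mt}+t$ with probability at least $1-2e^{-t}$. On this event $\sqrt T\le\sqrt m+\sqrt t$.

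The function $f(T)=\mathbb E[F\mid T]$ is $\Lambda$-Lipschitz, so $|f(T)-\mathbb EF|\le\Lambda(|T-m|+\sqrt m)$. Given $T$, replacing a point changes $F$ by at most $2\Lambda$. McDiarmid's inequality then gives $|F-f(T)|\le\Lambda\sqrt{2Tt}$ with probability at least $1-2e^{-t}$.

On both events, $|F-\mathbb EF|\le\Lambda\big((2\sqrt2+1)\sqrt{mt}+(1+\sqrt2)t\big)$. ∎

### C.3 Proof of Theorem 3.2

We condition on Step 1 throughout. Then $T\sim\mathrm{Poi}(kU)$ and the $\xi_j$ are i.i.d. from $\mu(\cdot\mid S^c)$. For each $i$, the counts $(N_{iy})_y$ are independent Poisson variables with $\nu_{iy}+\mathbb EN_{iy}=k\mu_i(y)$.

**The mean.** Adding an independent $\mathrm{Poi}(\nu_{iy})$ to $N_{iy}$ gives a $\mathrm{Poi}(k\mu_i(y))$ variable. By Lemma C.1, $|\varphi(j)|+|\chi(j)|\le(3\ln k+9^\ell)j$, so sums and expectations may be interchanged. By (6),
$$
\mathbb E\widehat I=\sum_x\mu(x)\Gamma(x),\qquad\text{where}\quad\Gamma(x)=\psi(x)+\sum_iG(k\mu_i(x_i)).
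$$
Let $\iota=\ln(\mu/\mu^\otimes)$, so that $\mathbb E_\mu\iota=I(\mu)$ and $\mathbb E_\mu e^{-\iota}\le1$.

If $\mu(x)\ge k^{-5n}$, Lemma C.1(a) gives $\Gamma(x)\le\iota(x)$. Otherwise Lemma C.1(b) gives $\Gamma(x)\le-5n\ln k+4n\ln k\le-\ln k$. Since $\max(s,0)\le e^s$, in both cases
$$
\Gamma\le\max(\iota,-\ln k)\le\iota+e^{-\iota}/k .
$$
In the other direction, $\psi\ge\ln\mu$ and Lemma C.1(a) give
$$
\iota(x)\le\Gamma(x)+\frac nk+\sum_i\ln\Big(1+\frac1{k\ell\mu_i(x_i)}\Big).
$$
Taking expectations,
$$
\mathbb E\widehat I-\frac1k\le I(\mu)\le\mathbb E\widehat I+\frac nk+\sum_ib_{k\ell}(\mu_i). \tag{7}
$$

**The main fluctuation.** Write $k\widehat I=F+\Xi$, where $\Xi=\sum_i\Xi_i$ and $\Xi_i=\sum_y\chi_{\nu_{iy}}(N_{iy})$. By Lemma C.1(d), adding a tuple changes $F$ by at most $5n\ln k+3n\ln k$. Lemma C.2 shows that, with probability at least $1-4e^{-t}$,
$$
|F-\mathbb EF|\le32\,n\ln k\,\big(\sqrt{kUt}+t\big). \tag{8}
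$$

**The fluctuation of the correction.** Put $B=2\cdot9^\ell$, $\lambda=1/(\ell B^2)$ and $K_i=\#\{y:N_{iy}\ge1\}$. By Lemma C.1(c), the variables
$$
w_{iy}=\chi_{\nu_{iy}}(N_{iy})-\chi_{\nu_{iy}}(0)
$$
satisfy $|w_{iy}|\le B\,\mathbb I\{N_{iy}\ge1\}$. Hence $|\lambda w_{iy}|\le1/2$ and $\lambda\sum_yw_{iy}^2\le K_i/\ell$.

The inequality $e^{s-s^2}\le1+s$ for $s\ge-1/2$ (Cesa-Bianchi et al., 2007) yields, for either sign,
$$
\mathbb E\exp(\pm\lambda w_{iy}-\lambda^2w_{iy}^2)\le\exp(\pm\lambda\mathbb Ew_{iy}).
$$
Multiply over $y$, using independence, $\sum_y\mathbb E|w_{iy}|\le BkU$ and Fatou's lemma. This shows that
$$
W_i=\pm(\Xi_i-\mathbb E\Xi_i)-K_i/\ell\qquad\text{satisfies}\qquad\mathbb Ee^{\lambda W_i}\le1 .
$$
By convexity, $\mathbb E\exp(\frac\lambda n\sum_iW_i)\le1$. Markov's inequality for both signs shows that, with probability at least $1-2e^{-t}$,
$$
|\Xi-\mathbb E\Xi|\le K/\ell+4n\ell\,81^\ell\,t. \tag{9}
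$$

**Conclusion.** By (8) and (9), $|\widehat I-\mathbb E\widehat I|\le\Delta-n/k$ with probability at least $1-6e^{-t}=1-\delta$. Together with (7), this proves (4).

For $s>0$ we have $\frac12\min(1,s)\le s\ln(1+1/s)\le1$. The left inequality gives
$$
\mathbb EK_i\le\sum_y\min\{1,k\ell\mu_i(y)\}\le2k\ell\,b_{k\ell}(\mu_i).
$$
If $\mu_i$ has at most $d$ atoms, then $K_i\le d$, and the right inequality gives $b_{k\ell}(\mu_i)\le d/(k\ell)$. ∎

## D Proof of Theorem 3.3

The function $\ln^2$ is concave on $[e,\infty)$. By Jensen's inequality, nonnegative weights $v_1,\dots,v_D$ with sum $V\le1$ therefore satisfy
$$
\sum_jv_j\ln^2(e/v_j)\le V\ln^2(eD/V). \tag{10}
$$
The constant $d_0$ is chosen last, sufficiently large for the constants introduced below.

### D.1 The upper bound

Run Algorithm 1 with $\ell=\lfloor(\ln d)/10\rfloor$. Then $1\le\ell\le\ln k$ and $\ell\,81^\ell\le\sqrt d$. Condition on Step 1. By (7), and by (9) with $t=5$, with probability at least $0.98$,
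$$
|\mathbb E\widehat I-I(\mu)|+\frac{|\Xi-\mathbb E\Xi|}k\le C\frac{nd}{k\ln d}.
$$

We now replace (8) by a variance bound. By (10),
$$
\mathrm{Var}\sum_{j\le T}\psi(\xi_j)=k\sum_{x\notin S}\mu(x)\psi(x)^2\le kU\ln^2(ed^n/U)\le n^2kU\ln^2(ed/U).
$$
For the other terms of $F$ we use the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18): if $N\sim\mathrm{Poi}(m)$, then $\mathrm{Var}f(N)\le m\,\mathbb E(f(N+1)-f(N))^2$.

Let $v_{iy}=\mu\{x\notin S:x_i=y\}$, $z=k\mu_i(y)$ and $\Pi\sim\mathrm{Poi}(z)$. The Poincaré and Jensen inequalities give
$$
\mathrm{Var}\,\varphi_{\nu_{iy}}(N_{iy})\le kv_{iy}\,\mathbb E\big(\varphi(\Pi+1)-\varphi(\Pi)\big)^2 .
$$
By Lemma C.1(d),
$$
|\varphi(\Pi+1)-\varphi(\Pi)|\le2+\ln\frac kz+\ln_+\frac z{\Pi+1}+\ln_+\frac{\Pi+1}k .
$$
Now $\ln_+^2s\le s$, $\mathbb E[z/(\Pi+1)]\le1$, $\mathbb E[(\Pi+1)/k]\le2$ and $z\ge kv_{iy}$. So the variance is at most $Ckv_{iy}\ln^2(e/v_{iy})$.

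Sum over $y$ using independence and (10). Then add the standard deviations of the $n+1$ random parts of $F$ to obtain
$$
\sqrt{\mathrm{Var}F}\le Cn\sqrt{kU}\,\ln(ed/U).
$$
The right side increases with $U\in(0,1]$, and $U\le50u$ with probability at least $0.98$. Chebyshev's inequality, with failure probability $0.02$, now shows that $|\widehat I-I(\mu)|\le Cr$ with probability at least $0.94$.

Step 2 requests more than $2k$ samples with probability at most $(e/4)^k\le0.02$. Output $0$ in that case and $\widehat I-Cr$ otherwise. This proves $R\le2Cr$.

### D.2 Distributions whose probabilities reveal nothing

Identify $\mathcal X$ with $\{0,\dots,d-1\}$. Write $n=n_1+n_2$ with $n_1,n_2\ge1$, and fix $0<q\le u/2$. Let the *address* $V\in\mathcal X^{n_2}$ equal $\mathbf 0$ with probability $1-q$, and otherwise be uniform on the $M=d^{n_2}-1$ nonzero addresses.

For $f:\mathcal X^{n_2}\to\mathcal X$ with $f(\mathbf 0)=0$, let $\mu_f$ be the law of $(V,f(V),\dots,f(V))$, with $n_1$ copies of $f(V)$. Then $\mathbb EU_k\le q+q^k\le u$. Since $H(\mu_f)=H(V)$,
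$$
I(\mu_f)=I(\text{law of }V)+n_1H(f(V)).
$$
A procedure with error $\epsilon$ therefore estimates $H(f(V))$ within $\epsilon/n_1$, with probability at least $0.9$, for every fixed $f$.

The revealed probabilities do not depend on $f$. The procedure learns only the values of $f$ at the sampled addresses, and the expected number of samples with a nonzero address is $3kq$.

We will choose $f$ at random. To control its entropy we use, for $\widehat p\ll p$,
$$
H(p)-H(\widehat p)=D_{\rm KL}(\widehat p,p)+\sum_y(\widehat p(y)-p(y))\ln p(y),
\qquad
D_{\rm KL}(\widehat p,p)\le\sum_y\frac{(\widehat p(y)-p(y))^2}{p(y)}. \tag{11}
$$

### D.3 The alphabet term

We use the following known result.

**Theorem D.1** (Valiant and Valiant, 2011; see also Wu and Yang, 2016, (4)). *There are $\epsilon_0,c_0\in(0,1)$ such that, for all sufficiently large $D$, no estimator using at most $c_0D/\ln D$ independent samples estimates the entropy of every distribution on $[D]$ within $\epsilon_0$ with probability at least $2/3$.*

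Take $n_2=1$, $\beta=\epsilon_0/100$ and $D=\lfloor\beta M\rfloor$. Take $q=c_1d/(k\ln d)$ for a small constant $c_1\le1/2$, so that $q\le u/2$.

Given a distribution $p$ on $[D]$, draw the $M$ values of $f$ at nonzero addresses independently from $p$. If $\widehat p$ is their empirical distribution, then $H(f(V))=h(q)+qH(\widehat p)$. By (10) and (11),
$$
\mathbb E|H(\widehat p)-H(p)|\le\frac DM+\frac{\ln(eD)}{\sqrt M}\le2\beta .
$$
So $|H(\widehat p)-H(p)|\le\epsilon_0/2$ with probability at least $0.96$.

We can simulate the procedure's input from ordinary samples of $p$, by drawing each value of $f$ when its address first occurs. For small enough $c_1$, Markov's inequality shows that this takes at most $c_0D/\ln D$ draws with probability at least $0.96$. We abort if it takes more.

If $\epsilon\le(n-1)q\epsilon_0/2$, the simulation estimates $H(p)$ within $\epsilon_0$ with probability at least $0.82$. This contradicts Theorem D.1. Hence
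$$
R\ge c\,\frac{nd}{k\ln d}. \tag{12}
$$

If $k\le d^2/\ln^4d$, then $\ln(d/u)\sqrt{u/k}\le(\ln d)/\sqrt k\le d/(k\ln d)$. Thus (12) proves $R\ge cr$ in the stated range for $n=2$.

### D.4 The missing-mass term

Let $n\ge3$ and $ku\le d^{2n/3}$. Take $n_1=\lfloor n/3\rfloor\ge n/5$, so that $M\ge d^2-1$ and $ku\le2M$. Take $q=\kappa u$ for a small constant $\kappa\le1/2$. Since $d\ge d_0$, we have $kq\ge1$. Put
$$
\eta=\frac1{100\sqrt{kq}},\qquad\theta_\pm=\frac12\pm\eta,\qquad\sigma=q\ln\frac dq .
$$
Under the parameter $\theta$, draw the values of $f$ at nonzero addresses independently. Each is $0$ with probability $1-\theta$ and is otherwise uniform on $[d-1]$.

**The entropies are separated.** Let $\widehat p$ be the law of $f(V)$ given $f$, and let $p_\theta=\mathbb E\widehat p$. Then
$$
\Psi(\theta):=H(p_\theta)=h(q\theta)+q\theta\ln(d-1),\qquad
\Psi'(\theta)=q\ln\frac{(d-1)(1-q\theta)}{q\theta}.
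$$
On $[0.49,0.51]$ we have $\sigma\le\Psi'\le2\sigma$. In particular, $\Psi(\theta_+)-\Psi(\theta_-)\ge2\eta\sigma$.

For every $y$, $\mathrm{Var}(\widehat p(y))/p_\theta(y)\le q/M$. The linear term in (11) equals $-(\widehat\theta-\theta)\Psi'(\theta)$, where $\widehat\theta$ is the fraction of nonzero addresses at which $f\ne0$. Therefore
$$
\mathbb E|H(\widehat p)-\Psi(\theta)|\le\frac{qd}M+\frac\sigma{\sqrt M}\le\frac{2\sigma}{\sqrt M}.
$$
By Markov's inequality, this difference exceeds $\eta\sigma/2$ with probability at most $400\sqrt{kq/M}\le400\sqrt{2\kappa}$. Choose $\kappa$ so that this is at most $0.1$. A procedure with $\epsilon<n_1\eta\sigma/2$ would then distinguish $\theta_+$ from $\theta_-$ with probability at least $0.8$ under each.

**The observations are close.** The sampled addresses have the same law under both parameters. Given the addresses, the values of $f$ at distinct nonzero ones are independent. Each contributes a KL divergence of at most $(2\eta)^2/(\theta_-(1-\theta_-))\le17\eta^2$.

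The divergence between the two laws of the observations is thus at most $51kq\eta^2<0.01$. By Pinsker's inequality their total variation distance is below $0.1$, whereas the test above requires at least $0.6$. Consequently
$$
R\ge\frac{n_1\eta\sigma}2\ge c\,n\ln\frac du\,\sqrt{\frac uk}.
$$
Together with (12), this gives $R\ge cr$. ∎
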